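# A sharp transition at reset equal to threshold in a spiking network for sparse recovery

Claude

*Autonomous unpublished manuscript*

**The hybrid distributed algorithm (HDA) of Hu, Genkin and Chklovskii is a network of non-leaky integrate-and-fire neurons whose representation error decays as 1/*t*. Here, we ask whether it also finds the correct sparse coefficients. We start the network from rest and let the ratio α of reset to threshold vary in (0, 2), so that HDA is the case α = 1. For α > 1, a restricted isometry constant below 1 − 1/α, of order a sufficiently large multiple of *k*, guarantees recovery of every *k*-sparse signal with coefficient error O(√*k*/*t*). The constant is sharp: above max{0, 1 − 1/α}, recovery under HDA's firing order can fail for a constant noiseless input, however large the multiple. The transition also occurs on *m* × *n* Gaussian dictionaries with *n* ≥ 3*m* and ln *n* = o(*m*^(1/3)). There, tracking the time averages of all bounded *k*-sparse inputs with fixed support takes O(*k* ln(*en*/*k*)) measurements for each α > 1, but at least of order *k*²/ln *n* for α ≤ 1.**

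## 1 Introduction

Sparse representations in redundant dictionaries are used to model sensory coding (Olshausen & Field, 1996) and to recover signals from few measurements (Candès, Romberg, & Tao, 2006). The standard sufficient condition for recovery is the restricted isometry property (RIP), which Gaussian dictionaries satisfy with $O(k\ln(en/k))$ rows. Guarantees based on the RIP extend to analog neural networks such as the locally competitive algorithm, or LCA (Rozell, Johnson, Baraniuk, & Olshausen, 2008; Balavoine, Rozell, & Romberg, 2013).

Hu, Genkin, and Chklovskii (2012) proposed HDA to replace analog communication by infrequent spikes. They proved that its representation error decays as $1/t$ and found that it matches analog algorithms in simulations. In a redundant dictionary, however, a vanishing representation error does not identify the coefficients. Their explanation of why the output is sparse was heuristic.

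Later analyses changed the network or made the spikes small. Tang, Lin, and Davies (2017) studied a spiking LCA with filtered synapses and a nonnegative dictionary, under an assumption on inter-spike intervals. The work closest to ours is that of Chou, Chung, and Lu (2019). For the network considered here, they proved convergence to an $l_1$-minimizer when the dictionary meets a regularity condition and the spike strength is below a small, dictionary-dependent value. They asked whether these parameters can be improved.

In this paper, we determine which spike sizes make the RIP sufficient. The answer is that spikes must be *large*. We write $\alpha\in(0,2)$ for the ratio of reset to threshold and start the network from rest.

1. If $\alpha>1$, an RIP constant below $1-1/\alpha$, of order a large enough multiple of $k$, gives exact recovery of all $k$-sparse signals in any firing order. The guarantee extends to time-varying signals and, over a suitable time horizon, to noise.
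2. If $\alpha\le1$, a Gaussian dictionary with $n\ge3m$ and $\ln n=o(m^{1/3})$ admits time-varying inputs of sparsity $O(\sqrt{m\ln n})$ on which the coefficient error never vanishes.
3. For constant inputs and HDA's firing order, the critical RIP constant is $\max\{0,1-1/\alpha\}$. In particular, no fixed positive RIP constant of order $O(k)$ guarantees that HDA finds the sparse solution.

We state the problem in §2 and define the network in §3. We prove the recovery guarantees in §4, the Gaussian lower bound in §5, and sharpness for constant inputs in §6. We close with a summary (§7).

## 2 Problem statement and existing guarantees

The dictionary $A\in\mathbb R^{m\times n}$ has unit columns $A_j$. Given $f=Au^0$, where $u^0$ is $k$-sparse, we wish to find $u^0$. The RIP constant $\delta_K$ is the least $\delta$ such that

$$(1-\delta)\|x\|_2^2\le\|Ax\|_2^2\le(1+\delta)\|x\|_2^2\quad\text{for all $K$-sparse }x. \tag{1}$$

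If $\delta_{2k}<1/\sqrt2$, then $u^0$ is the unique solution of basis pursuit, $\min\|u\|_1$ subject to $Au=f$ (Cai & Zhang, 2014).

We call $A$ *Gaussian* if its columns are independent normalized standard Gaussian vectors. Such a dictionary has $\delta_K\le\delta$ with probability at least $1-2e^{-c\delta^2m}$ once $m\ge C\delta^{-2}K\ln(en/K)$, where $c,C$ are absolute constants (Vershynin, 2012, Theorem 5.65).

We also consider inputs $f(t)=Ax(t)$, where $x(t)$ is bounded and supported on a fixed set of at most $k$ indices. Because a firing rate is a time average, its target is $\bar x(t)=\frac1t\int_0^tx(t')\,dt'$. A network with output $u(t)$ *tracks* the input if $u(t)-\bar x(t)\to0$.

## 3 HDA with an adjustable reset

Let $F(t)=\int_0^tf(t')\,dt'$ be the accumulated input. More generally, $F$ may be any continuous path with $F(0)=0$. Let $w\in\mathbb Z^n$ hold the signed spike counts, let $\lambda$ be the threshold, and let $\alpha\lambda$ be the reset.

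**Algorithm 1: HDA with reset ratio $\alpha$**

Initialize $w=0$. At each time $t$, maintain $y=F(t)-\alpha\lambda Aw$ and $v=A^Ty$.

**while** $\|v\|_\infty\ge\lambda$ **do**
 choose $j$ with $|v_j|\ge\lambda$,
 $w_j\leftarrow w_j+\operatorname{sign}(v_j)$, and update $y$ and $v$.
**end while**

Output $u(t)=\alpha\lambda w/t$.

We call one run of the loop a *cascade*. Between cascades, and at the start of each, $\|v\|_\infty\le\lambda$. The *largest-first rule* chooses a node with $|v_j|=\|v\|_\infty$, breaking ties arbitrarily. With this rule and $\alpha=1$, Algorithm 1 is the continuous-time HDA with the firing order of Hu et al. (2012). The variable $y$ is the dual state of Chou et al. (2019).

In all proofs we rescale potentials and time so that the reset is 1. The threshold is then

$$\theta=1/\alpha>1/2,$$

and $u=w/t$. A spike of node $j$ changes $\|y\|_2^2$ by

$$1-2|v_j|\le-(2\theta-1). \tag{2}$$

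Such descent is the organizing principle of spike coding networks (Boerlin, Machens, & Denève, 2013). It makes each cascade finite. Spikes cannot accumulate at a time $t^*$ either, because every spike close enough to $t^*$ lowers $\|F(t^*)-Aw\|_2^2$ by at least $\theta-1/2$.

For $f=Au^0$, the quantity $\|y\|_2^2$ grows between cascades at rate $2\langle u^0,v\rangle\le2\theta\|u^0\|_1$. Thus a time window of length $\tau$ that begins in state $y$ contains at most

$$\frac{\|y\|_2^2+2\theta\tau\|u^0\|_1}{2\theta-1} \tag{3}$$

spikes.

To see why $\alpha=1$ is special, consider a node outside the support that is pushed to threshold by transient crosstalk. After it fires and the crosstalk subsides, its potential is about $-\alpha\lambda$. If $\alpha>1$, it fires in the opposite direction and cancels the mistake. If $\alpha\le1$, the mistake can remain, and mistakes can accumulate.

## 4 Performance guarantees for resets above threshold

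This section contains three theorems for $1<\alpha<2$. Theorem 1 gives exact recovery, Theorem 2 allows changing signals and noise, and Theorem 3 treats synchronous updates. We write

$$\eta=1-\delta-1/\alpha.$$

When $\eta>0$, both $\eta$ and $\delta$ are below $1/2$.

All three proofs use the fact that spike counts are integers. Let $e=X-w$, where $X$ is $k$-sparse and $w\in\mathbb Z^n$. Off the support of $X$ we have $|e_j|\le e_j^2$, and on it we have $|e_j|\le e_j^2+1/4$. Therefore

$$\|e\|_1\le\|e\|_2^2+k/4,\qquad \#\{j\notin\operatorname{supp}X:\ w_j\ne0\}\le\|e\|_2^2. \tag{4}$$

As in the analysis of the LCA by Balavoine et al. (2013), we use the RIP to keep the active set small. Here, (4) takes the place of the shrinkage operation.

**Theorem 1:** Let $1<\alpha<2$ and $\eta>0$. Suppose that the lower bound in (1) holds for some $K\ge k+1+k/(4\alpha\eta)$. Then, for every $k$-sparse $u^0$ and every firing order, Algorithm 1 with input $f=Au^0$ satisfies

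$$\|u(t)-u^0\|_2\le\frac{\lambda}{2t}\sqrt{\frac{\alpha k}{\eta}}\quad\text{for all }t>0.$$

By time $t$ it has fired at most $\frac{2}{2-\alpha}\cdot\frac{t\|u^0\|_1}{\alpha\lambda}$ spikes.

**Proof:** Put $e=tu^0-w$, so that $y=Ae$, and let $M=\theta k/(4\eta)$. We show by induction over spikes that $\|Ae\|_2^2\le(1-\delta)M$ and that $w$ has at most $M$ nonzero entries off the support.

The second property persists between cascades, so $e$ is $K$-sparse there. By (4),

$$\|Ae\|_2^2=\langle e,v\rangle\le\theta\|e\|_1\le\frac{\theta}{1-\delta}\|Ae\|_2^2+\frac{\theta k}{4}.$$

Rearranging gives the first property up to the start of the next cascade.

A spike lowers $\|Ae\|_2$ and creates at most one new nonzero entry. The new $e$ is therefore $K$-sparse, and (1) gives $\|e\|_2^2\le M$. By (4), the second property also survives the spike.

Hence $\|e\|_2^2\le M$ at all times, which is the stated error bound. The spike count follows from (3). ∎

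For example, $\alpha=3/2$ and $\delta_{2k}\le1/7$ suffice when $k\ge8$. To leading order, the readout needs $t\|u^0\|_1/(\alpha\lambda)$ spikes merely to express $u^0$. With this $\alpha$ the network uses at most four times as many.

Let $\|x\|_{(K)}$ denote the $l_2$-norm of the $K$ entries of $x$ of largest magnitude.

**Theorem 2:** Let $1<\alpha<2$ and $\eta>0$, and suppose that $\delta_K\le\delta$ for $K=\lceil26k/\eta^2\rceil$. Suppose that, for all $t\le t_1$,

$$F(t)=AX(t)+Z(t),\qquad X(t)\text{ is $k$-sparse},\qquad\|A^TZ(t)\|_{(K)}\le\alpha\lambda\sqrt k.$$

The support of $X(t)$ may change. Then, for every firing order,

$$\|u(t)-X(t)/t\|_2\le\frac{5\alpha\lambda\sqrt k}{\eta t}\quad\text{for }0<t\le t_1.$$

**Proof:** Put $e=X(t)-w$. We maintain the property that $w$ has at most $k+25k/\eta^2$ nonzero entries. Under this property $e$ is $K$-sparse, even after one further spike, and so $|\langle Ae,Z\rangle|\le\sqrt k\,\|e\|_2$.

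Whenever $\|v\|_\infty\le\theta$, (4) gives

$$\|Ae\|_2^2+\langle Ae,Z\rangle=\langle e,v\rangle\le\theta\left(\|e\|_2^2+k/4\right).$$

It follows that $\eta\|e\|_2^2\le k/4+\sqrt k\|e\|_2$, and hence $\|e\|_2\le2\sqrt k/\eta$. Consequently,

$$Q:=\|Ae\|_2^2+2\langle Ae,Z\rangle\le\|e\|_2^2+k/4+\sqrt k\|e\|_2\le6k/\eta^2.$$

During a cascade $Z$ is fixed, so $Q=\|y\|_2^2-\|Z\|_2^2$ decreases. After each spike we therefore have

$$\tfrac12\|e\|_2^2-2\sqrt k\|e\|_2\le6k/\eta^2,$$

which forces $\|e\|_2\le5\sqrt k/\eta$. By (4), the property is preserved. ∎

We apply this theorem to three kinds of input.

*Time-varying signals.* Take $Z=0$ and $X(t)=t\bar x(t)$. The bound then holds for all $t$. Thus, for each $\alpha\in(1,2)$, a Gaussian dictionary with $m\ge C_\alpha k\ln(en/k)$ lets the network track all $k$-sparse inputs, with high probability.

*Static noise and approximate sparsity.* Let $f=Au^0+\varepsilon$ with $u^0$ arbitrary. Let $r$ be $u^0$ with its $k$ largest entries in magnitude removed, and let $\nu>0$ be an upper bound on $\|r\|_2+\|r\|_1/\sqrt k+\|\varepsilon\|_2$. Needell and Tropp (2009, Proposition 3.5) show that $\|Ar\|_2\le\sqrt{1+\delta}\,(\|r\|_2+\|r\|_1/\sqrt k)$. Hence $Z=t(Ar+\varepsilon)$ has $\|A^TZ\|_{(K)}\le2t\nu$. Stopping at $t_1=\alpha\lambda\sqrt k/(2\nu)$ gives

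$$\|u(t_1)-u^0\|_2\le11\nu/\eta.$$

*White noise.* Let $u^0$ be $k$-sparse and $Z=\sigma B$, where $B$ is a standard Brownian motion. Gaussian concentration, a union bound over supports, and Lévy's maximal inequality give

$$\sup_{t\le t_1}\|A^TZ(t)\|_{(K)}\le4\sigma\sqrt{t_1K\ln(en/K)}$$

with probability at least $1-2(en/K)^{-K}$. Choose $\lambda$ so that the right side equals $\alpha\lambda\sqrt k$. Then

$$\|u(t_1)-u^0\|_2\le\frac{20\sigma}{\eta}\sqrt{\frac{K\ln(en/K)}{t_1}}.$$

For fixed $\eta$, this is the minimax order of sparse regression (Raskutti, Wainwright, & Yu, 2011).

Hu et al. (2012) simulated a discrete-time network in which all nodes above threshold fire together. With reset ratio $\alpha$, it starts from $v=s=w=0$ and repeats

$$v\leftarrow v+A^T(f-\alpha\lambda As),\qquad s_j\leftarrow\operatorname{sign}(v_j)\,\mathbf 1\{|v_j|>\lambda\},\qquad w\leftarrow w+s. \tag{5}$$

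**Theorem 3:** Let $\rho=\min\{1-\delta-1/\alpha,\ 2/\alpha-1-\delta\}>0$, and suppose that $\delta_K\le\delta$ for some $K\ge9k/\rho$. Let $f=Au^0$, where $u^0$ is $k$-sparse and $\|f\|_2\le\alpha\lambda\rho^2/6$. Then, after $t$ steps of (5),

$$\|u(t)-u^0\|_2\le\frac{\alpha\lambda}{t}\sqrt{\frac{2k}{\rho}}.$$

**Proof:** Let $e=tu^0-w$ just before firing, and put $E=\|Ae\|_2^2$. The next value of $e$ is $e-s+u^0$. We show by induction that $e$ is $K$-sparse and $E\le k/\rho$.

These properties imply $\|e\|_2^2\le2k/\rho$. They also imply $\|v\|_{(K)}^2\le(1+\delta)E$, so at most $6k/\rho$ nodes fire. By (4), the vectors $s$, $e-s$ and $e-s+u^0$ are all $K$-sparse.

Let $W=\langle s,v\rangle\ge\theta\|s\|_2^2$. Since $1+\delta\le2\theta-\rho$ and $\theta<1$,

$$\|A(e-s)\|_2^2\le E-2W+(1+\delta)\|s\|_2^2\le E-\rho W.$$

Separating the firing nodes from the others gives

$$E=\langle e,v\rangle\le\theta\|e\|_1+W\|e\|_2\le(1-\rho)E+k/4+W\sqrt{2E}.$$

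If $E\ge k/(2\rho)$, then $W\ge\rho\sqrt E/3$. Firing lowers $\|Ae\|_2$ by at least $\rho^2/6$, which offsets the next input. If $E<k/(2\rho)$, the next value of $\|Ae\|_2$ is at most $\sqrt{k/(2\rho)}+\rho^2/6\le\sqrt{k/\rho}$. This completes the induction.

Finally, $t(u^0-u(t))=e-s$, and $\|e-s\|_2^2\le2k/\rho$. ∎

## 5 Failure on Gaussian dictionaries for smaller resets

We now show that the tracking guarantee breaks down at $\alpha=1$, even on a typical dictionary. An input on about $\sqrt{m\ln n}$ columns can drive other nodes to threshold one at a time. Each forced spike adds at most one unit of energy, whereas cancelling it removes more than one. The network therefore cannot cancel them all.

**Theorem 4:** Let $A$ be Gaussian, with $m\to\infty$, $n\ge3m$ and $\ln n=o(m^{1/3})$. Fix a set $S$ of $k=\lceil1000\sqrt{m\ln n}\rceil$ indices. With probability $1-o(1)$, the following holds for every $\alpha\le1$ and every deterministic firing rule. There is a bounded, piecewise constant $x(t)$ supported on $S$ for which the input $f(t)=Ax(t)$ gives

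$$\liminf_{t\to\infty}\|u(t)-\bar x(t)\|_2>0.$$

**Proof:** *The dictionary.* Put $\ell=\ln n$ and $\zeta=5\sqrt{\ell/k}=o(1)$. Let $\Pi$ be the orthogonal projection onto the span $V$ of the columns in $S$. Define vectors in $V$ by

$$b=\tfrac18A_S(A_S^TA_S)^{-1}\mathbf 1,\qquad g_j=\Pi A_j/\|\Pi A_j\|_2^2\quad(j\notin S).$$

Then $\langle A_i,b\rangle=1/8$ for $i\in S$, and $\langle A_j,g_j\rangle=1$.

The following estimates hold together with probability $1-o(1)$. Since $k=o(m)$, we have $\|A_S^TA_S-I\|=o(1)$, and so $\|b\|_2=(1+o(1))\sqrt k/8$. Since $\ell=o(k)$, we have $\|\Pi A_j\|_2^2\ge k/(2m)$ for all $j\notin S$. For any $z$ independent of $A_i$, the event $|\langle A_i,z\rangle|>3\sqrt{\ell/m}\,\|z\|_2$ has probability at most $2n^{-9/2}$. A union bound therefore gives, for all $j\notin S$,

$$|\langle A_j,b\rangle|=o(1),\qquad|\langle A_i,g_j\rangle|\le\begin{cases}6\sqrt{m\ell}/k\le0.006,&i\in S,\\ \zeta,&i\notin S\cup\{j\}.\end{cases} \tag{6}$$

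The first estimate uses $k\ell=o(m)$. The case $i\in S$ uses $\langle A_i,\Pi A_j\rangle=\langle A_i,A_j\rangle$.

Let $U=\{j\notin S:|\langle A_j,b\rangle|\ge2\zeta\}$. Given $A_S$, the variables $\sqrt m\langle A_j,b\rangle/\|b\|_2$ are independent and asymptotically standard normal. Moreover, $2\zeta\sqrt m/\|b\|_2\le0.08+o(1)$. Hence $|U|\ge2.5m$ with probability $1-o(1)$. Reversing a column only reverses its potential and its count, so we may assume $\langle A_j,b\rangle\ge2\zeta$ on $U$.

Given $A_S$ and all the $\Pi A_j$, the vectors $(I-\Pi)A_j$, $j\in U$, have independent uniform directions in $V^\perp$. By Wendel (1962), $N$ such directions in dimension $d$ lie in a common hemisphere with probability $2^{1-N}\sum_{i<d}\binom{N-1}{i}$. Here that probability is $o(1)$. We may thus assume that

$$\max_{j\in U}\langle A_j,z\rangle\ge0\quad\text{for every }z\perp V. \tag{7}$$

*The input.* We write $y=d+z$, where $d(t)\in V$ is a prescribed path, and supply the input $f=\dot d$ except in phase (i) below. In the first unit of time, $d$ moves linearly from $0$ to $\theta b$. No node fires, and $z$ remains zero. We then repeat a round with two phases, each of unit length.

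(i) Keep $d=\theta b$. Supply $f=-\Pi z_0$, where $z_0$ is the value of $z$ at the start of the round. If a spike occurs, switch the input off for the rest of the phase.

(ii) For each $j\in U$ in turn, move $d$ linearly to $\theta b+\theta(1-\langle A_j,b\rangle)g_j$ and back.

This input lies in $V$. It is bounded because $\|A_S^Ty\|_\infty\le\theta$ between cascades. Except at spikes, $\|z\|_2$ never increases.

Every round contains a spike. Otherwise phase (i) would end with $z\perp V$, and by (7) some node would reach potential $\theta+\langle A_j,z\rangle\ge\theta$ in phase (ii).

*The spike count.* By (6), throughout all rounds we have $\theta\zeta\le\langle A_i,d\rangle\le\theta$ for $i\in U$ and $|\langle A_i,d\rangle|\le\theta/4$ for $i\notin U$. A spike of node $i$ with sign $s_i$ changes $\|z\|_2^2$ by

$$1-2s_i\langle A_i,z\rangle\le1-2\theta+2s_i\langle A_i,d\rangle.$$

Because $\theta\ge1$, this is at most $1$ for an upward spike in $U$, at most $-(1+2\zeta)$ for a downward spike in $U$, and at most $-1/2$ for any other spike. Let $N_+$, $N_-$ and $N_0$ count these three kinds. Since $\|z\|_2^2\ge0$,

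$$(1+2\zeta)N_-+N_0/2\le N_+.$$

After $r$ rounds, $r\le N_++N_-+N_0\le3N_+$, and therefore

$$\sum_{j\in U}w_j=N_+-N_-\ge\zeta N_+\ge\zeta r/3.$$

The elapsed time is $2r+1$, and $\bar x$ vanishes on $U$. ∎

The sparsity in Theorem 4 is optimal up to a logarithmic factor. With high probability, distinct columns have inner products of magnitude at most $3\sqrt{\ell/m}$. Suppose that $|S|\le\frac16\sqrt{m/\ell}$. Then, for every nonzero $y$ in the span of $A_S$, the largest entry of $|A^Ty|$ occurs only in $S$ (Tropp, 2004). Under the largest-first rule no other node ever fires, and the tracking error $(A_S^TA_S)^{-1}v_S/t$ tends to zero.

## 6 Sharpness for constant inputs

Theorem 4 steers the network through its input. To show that Theorem 1 is sharp, we must make a constant input do the steering.

**Theorem 5:** Let $0<\alpha<2$, let $\delta>\delta_0:=\max\{0,1-1/\alpha\}$, and let $c\ge2$ be an integer. For infinitely many $k$, there are a dictionary with $\delta_{ck}\le\delta$ and a $k$-sparse $u^0$ with the following property. Under the input $f=Au^0$ and the largest-first rule, more than $ck$ nodes outside the support of $u^0$ satisfy

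$$\liminf_{t\to\infty}u_j(t)\ge\frac{\alpha}{2+4\alpha}.$$

The nonzero entries of $u^0$ are positive integers bounded independently of $k$, and half of them equal 1.

The network has three populations. *Clocks* and *bias nodes* carry the signal, while *latches* have true coefficient zero. The clocks repeatedly align so as to push one group of latches after another over threshold. The bias nodes prevent a completed sweep from being undone.

**Proof:** *Parameters.* We first choose a large integer $R$ and then a much larger integer $P$. Set

$$g=\frac{\min\{1,2\theta-1\}}{10},\quad L=5\theta+1,\quad\beta=\frac{g}{8RL},\quad\gamma=\theta-\beta(\theta-5g),\quad\psi=\frac{\beta g}{\theta}.$$

Note that $0<\gamma<\theta$ and $1/2<1-\delta_0\le\theta$. Let $q$ be any multiple of $2P2^P$. The symbols $O(\cdot)$ and $o(1)$ refer to $P\to\infty$ with $\theta$ and $R$ fixed, uniformly in $q$ and in time.

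*The dictionary.* There are $q$ clocks, $q$ bias nodes and $N=Rq$ latches, and $k=2q$. Clock $i$ carries signs $(a_{i1},\dots,a_{iP})\in\{\pm1\}^P$ with mean $\bar a_i$. Each sign pattern occurs equally often. For each $p$, we match the clocks into *$p$-pairs* $(i^+,i^-)$ whose patterns differ only at $p$, with $a_{i^\pm p}=\pm1$.

The latches form $P$ equal groups, and each group is divided into partners $j,j^*$. For a vector $w$ on the latches with mean $\bar w$, define

$$(\mathcal Lw)_j=(1-\delta_0)(w_j-\bar w)+\delta_0(w_j-w_{j^*}).$$

The symmetric matrix $\mathcal L$ has one zero eigenvalue, and its other eigenvalues are $1\pm\delta_0$. Put

$$A=\begin{pmatrix}I_{2q}&H\\0&\Gamma\end{pmatrix},\qquad\Gamma\in\mathbb R^{(N-1)\times N},\quad\Gamma^T\Gamma=\kappa\mathcal L.$$

For a latch in group $p$, the column of $H$ has entry $2\gamma(a_{ip}-\bar a_i)/q$ at clock $i$ and entry $\beta/q$ at every bias node. These columns all have the same squared norm, which is $O(1/q)$. A suitable $\kappa=1+o(1)$ therefore normalizes $A$.

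Orthogonality of the sign coordinates gives $\|H\|^2\le4\theta^2R/P+\beta^2R\le1/R$. A $ck$-sparse vector $x$ on the latches satisfies

$$(1-\delta_0)(1-2c/R)\|x\|_2^2\le x^T\mathcal Lx\le(1+\delta_0)\|x\|_2^2.$$

Hence $\delta_{ck}\le\delta$ and $N>ck$ when $R$ and $P$ are large.

For $R\ge16$ we also have $\|A^Ty\|_2\ge\|y\|_2/3$ for all $y$. Since spikes lower $\|y\|_2$, it follows that

$$\|y\|_2^2\le9\theta^2n=O(q)\quad\text{at all times}. \tag{8}$$

*The signal.* Let $\omega_p=P^{2p}$. Give clock $i$ the coefficient $u_i^0=\omega_{P+1}+\sum_{p\le P}a_{ip}\omega_p$, each bias node the coefficient 1, and each latch the coefficient 0.

Let $\bar w$ be the mean latch count and $\bar w_p$ the mean in group $p$. Put

$$\chi_p=\frac{2\gamma R}{P}(\bar w_p-\bar w),\qquad h_i=\sum_pa_{ip}\chi_p.$$

Let $b$ be the mean bias potential. Let $\Delta_p$ be the mean of $v_{i^+}-v_{i^-}$ over the $p$-pairs, and let $\bar\Delta$ be the mean of the $\Delta_p$. Multiplying out $v=A^Ty$ gives

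$$\begin{aligned}
\text{clock:}\quad&v_i=u_i^0t-h_i-w_i,\\
\text{bias node:}\quad&v_i=t-\beta R\bar w-w_i,\\
\text{latch in group }p:\quad&v_j=D_p-\kappa(\mathcal Lw)_j,\qquad D_p=\gamma(\Delta_p-\bar\Delta)+\beta b.
\end{aligned} \tag{9}$$

By Cauchy–Schwarz and (8), $|\bar\Delta|\le2\|y\|_2/\sqrt{Pq}=o(1)$. Write $w_{\min}$ and $w_{\max}$ for the extreme latch counts. A latch with count $w_{\min}$ has $v_j\ge D_p$, and one with count $w_{\max}$ has $v_j\le D_p$.

*Step 1: two invariants.* We claim that at all times, including within cascades,

$$w_{\max}-w_{\min}\le L,\qquad|v_{i^+}-v_{i^-}|\le1+O(1/P)\quad\text{for every $p$-pair}. \tag{10}$$

Suppose that the first bound has held so far. Then $\chi_p=O(1/P)$ and $h_i=O(1)$. Since $|v_i|\le\theta$ between cascades, every clock fires upward in every time window of a suitable length $\tau=O(1/\omega_{P+1})$.

The potential difference of a $p$-pair starts at zero. Between spikes of its members it changes by $O(\omega_p\tau+1/P)=O(1/P)$. Under the largest-first rule, only the higher member can fire upward and only the lower can fire downward. Such a spike takes a difference in $[-2,2]$ into $[-1,1]$. This proves the second bound so far, and with it

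$$|D_p-\beta b|\le\gamma+o(1)<\theta. \tag{11}$$

The spread of the latch counts can grow only when a maximal latch $j$ fires upward or a minimal latch $j'$ fires downward. In either case $v_j\ge v_{j'}$. By (9) and (11),

$$\kappa(1-\delta_0)(w_{\max}-w_{\min})\le2\theta.$$

The spread is thus at most $5\theta$ before the spike and at most $L$ after it. This proves (10).

*Step 2: $w_{\min}$ never decreases.* Put $b_0=-\theta+10g$, so that $b_0\le\min\{0,\theta-1\}$. Bias nodes receive identical inputs, so the pair argument of Step 1 keeps their potentials within 1 of one another. Hence $b\ge\theta-1\ge b_0$ just before and just after any upward bias spike.

A stretch of the evolution with $b<b_0$ therefore contains no upward bias spike. It begins with a latch spike, which lowers $b$ by $\beta/q$. During the stretch $D_p<\theta$ by (11), so $w_{\max}$ cannot increase, and $\bar w$ rises by at most $L$. Thus, at all times,

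$$b\ge b_0-\beta/q-\beta RL\ge b_0-g.$$

By (11), $D_p\ge-\theta+4\beta g-o(1)>-\theta$. A latch with count $w_{\min}$ therefore never fires downward.

It remains to show that $w_{\min}$ increases in every time interval of length $2\theta+4$. Suppose instead that it is constant on such an interval.

*Step 3: a period of high bias.* On this interval, $\beta R\bar w$ varies by at most $\beta RL=g/8$. Every bias node thus fires upward within the first $2\theta+1$ units of time. Afterwards its potential is at least $\theta-1-g/8$.

The remaining time contains a closed interval $I_0$ of length $g/4$ on which $t-\beta R\bar w$ lies in $[\theta-g,\theta-g/2]$ modulo 1. Bias potentials are congruent to this quantity, and the bound just proved excludes all lower representatives. Hence

$$b\ge\theta-g\quad\text{throughout }I_0. \tag{12}$$

*Step 4: each group fires.* Put $\xi=P^{-3/4}$. For $p=1,\dots,P$, choose a closed interval $J_p\subset I_{p-1}$ on which $\omega_pt$ runs once from $-\psi$ to $-\xi$ modulo 1. Let $I_p$ be its final piece of length $\xi/\omega_p$. In its initial piece of the same length, choose $t_p$ such that, modulo 1,

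$$|\omega_{p'}t_p|\le\xi\quad(p<p'\le P),\qquad|\omega_{P+1}t_p-\theta|\le\xi.$$

All these choices can be made successively, because an interval of length $\xi/\omega_p$ contains $P^{5/4}$ periods of the next frequency. We have $t_1<\dots<t_P$ and $[t_p,t_P]\subset J_p$.

Consider the state at $t_p$, after any cascade. For every $p'\le P$ other than $p$, the phase $\omega_{p'}t_p-\chi_{p'}$ is within $3\xi$ of an integer. The sum of these deviations, weighted by the signs $a_{ip'}$, has mean square at most $9P\xi^2=o(1)$ over the clocks. So all but an $o(1)$ fraction of the clocks satisfy

$$v_i\equiv\theta-a_{ip}\psi+o(1)\pmod 1. \tag{13}$$

To determine the integer part, we bound the recent feedback. By (3) and (8), the window $[t_p-\tau,t_p]$ contains $O(q)$ spikes. Each changes $h_i$ by at most $4\theta/q$. Place a checkpoint at the start of the window and after every $\lfloor qP^{-1/4}\rfloor$ spikes. There are $O(P^{1/4})$ checkpoints.

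At each checkpoint the mean of $h_i^2$ is $\sum_{p'}\chi_{p'}^2=O(1/P)$. Only an $O(P^{-1/2})$ fraction of the clocks can then have $|h_i|>P^{-1/4}$. Consequently, all but an $o(1)$ fraction have $h_i=o(1)$ throughout the window.

Each of these clocks had potential at least $\theta-1$ after its last upward spike, which lies in the window. Its potential at $t_p$ is therefore in $[\theta-1-o(1),\theta)$. By (13), it equals $\theta-\psi+o(1)$ if $a_{ip}=1$, and $\theta-1+\psi+o(1)$ if $a_{ip}=-1$. The exceptional clocks have $|v_i|<\theta$, so $\Delta_p=1-2\psi+o(1)$. With (12), this gives

$$D_p\ge\gamma(1-2\psi)+\beta(\theta-g)-o(1)\ge\theta+2\beta g-o(1)>\theta.$$

A latch of group $p$ with count $w_{\min}$ would now be above threshold, although the cascade has ended. Every latch in group $p$ thus has count at least $w_{\min}+1$ at $t_p$.

*Step 5: the group does not fall back.* On $J_p$, the potential difference of a $p$-pair is congruent to $2(\omega_pt-\chi_p)$, which lies in $[-2\psi-o(1),-\xi]$ modulo 1. The next lower representative is at most $-1-\xi$, and (10) excludes it. Hence $\Delta_p\ge-2\psi-o(1)$, and

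$$D_p\ge\beta(\theta-3g)-o(1)\quad\text{throughout }J_p.$$

Suppose that $j$ is the first latch in group $p$ to fall back to $w_{\min}$ after $t_p$, within $J_p$. Just before it does so, $w_j=w_{\min}+1\le w_{j^*}$. Therefore $(\mathcal Lw)_j\le1-\delta_0\le\theta$, and

$$v_j\ge\beta(\theta-3g)-\kappa\theta-o(1)>-\theta.$$

It cannot fire downward, so no latch in the group falls back.

At time $t_P$, every latch thus has count greater than $w_{\min}$, a contradiction. Together with Step 2, this shows that $w_{\min}(t)\ge t/(2\theta+4)-1$. Substituting $\theta=1/\alpha$ proves the theorem. ∎

Because $\delta_0<1/2$, we may take $\delta<1/\sqrt2$ in Theorem 5. Basis pursuit then recovers $u^0$, while the network does not. Nevertheless, by (8), the network's representation error $\|f-Au(t)\|_2=\|y\|_2/t$ decays as $1/t$.

## 7 Summary

We have shown that, for reset ratios $0<\alpha<2$, the critical RIP constant for exact recovery from rest under the largest-first rule is $\max\{0,1-1/\alpha\}$. HDA lies at the point where this constant vanishes. Any fixed increase of the reset within this range gives recovery and tracking from $O(k\ln(en/k))$ Gaussian measurements, with the same architecture and the same signed spikes. Without that increase, in the regime of Theorem 4, tracking all sparse inputs needs a number of measurements quadratic in $k$, up to logarithmic factors.

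The negative results concern worst cases. The input in Theorem 4 depends on the dictionary. The signal in Theorem 5 has a large dynamic range, so its relative error is small, although it does not vanish as $k$ grows. Neither result contradicts the simulations of Hu et al. (2012).

We have not settled the boundary case $\delta=1-1/\alpha$, or whether $\alpha=1$ suffices for all *constant* sparse inputs with $O(k\ln(en/k))$ Gaussian measurements. Under persistent noise, our guarantees require a readout time matched to the threshold and the noise level.
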